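# An Exact Drift Threshold for Path-Length Regret in Linearly Constrained Online LQG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Shahrampour bounded the regret of linearly constrained online LQG by the path-length $P$ of a sequence of locally minimizing controllers, provided that this benchmark moves little in each round. We determine how far it may move, for algorithms that choose stabilizing gains from the costs and not from the states. From local bounds on the Riemannian Hessian alone we compute a threshold $\epsilon_*$. It equals $2\mu_g/L_H$ when the Hessian is at least $\mu_g$ at the minimizer and is $L_H$-Lipschitz on a ball of at least that radius. For every drift bound below $\epsilon_*$, a gradient method has regret $O(1+P)$ on every plant. For every drift bound above $\epsilon_*$, we construct a sparsity-constrained plant on which every deterministic algorithm can be forced into linear regret by a benchmark that moves once. The minimax regret of randomized algorithms on this plant over $T$ rounds is $\Theta(\sqrt{TP})$, once $P$ allows one such move. Both lower bounds can be made to hold against any fixed preview of the costs. Finally, the online Newton method of Chang and Shahrampour tolerates no positive fraction of $\epsilon_*$ uniformly over plants.

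## 1 Introduction

In online linear quadratic Gaussian (LQG) control, a feedback gain is chosen in each round before the cost matrices of that round are revealed. In networked systems the gain must also obey linear constraints, such as a sparsity pattern. The steady-state cost can then have several local minima.

Chang and Shahrampour (2024) studied this problem with a benchmark that plays a local minimizer $K_t^*$ of the steady-state cost of each round. They proposed the online Newton on manifold (ONM) algorithm and bounded its regret in terms of the Riemannian path-length of the benchmark. Their theorem requires the *drift* $\operatorname{dist}(K_t^*,K_{t+1}^*)$ to be at most

$$
(1-\alpha)\min\left\{\frac{\sigma^4}{L_s\nu(1+\alpha)},\ \frac{c}{L_g/\mu_g-\alpha/2},\ \frac{\alpha\mu_g^3}{L_HL_g^2}\right\} \tag{1}
$$

for some $\alpha\in(0,1/\sqrt2)$. Here $L_s$ and $c$ depend on the plant, and the other constants are defined below. The first term keeps the closed loop stable, the second comes from the step-size rule, and the third makes Newton's method contract.

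We ask how far (1) can be relaxed by any policy optimization algorithm. Under the local Hessian and covariance assumptions of Section 5, our contributions are as follows.

- **Below the threshold.** The first two terms of (1) can be dropped, and the third can be replaced by an explicit number $\epsilon_*$. For any drift bound below $\epsilon_*$, a gradient method with a dwell time has regret $O(1+P)$ (Theorem 1).
- **Above the threshold.** For each larger drift bound, there is a plant with a single free gain on which no path-length bound is possible. Deterministic algorithms have linear regret, and randomized algorithms have regret $\Omega(\sqrt{TP})$, even with a fixed preview of the costs (Theorem 2). The latter rate is tight.
- **The limits of ONM.** For every positive drift bound, ONM has linear regret on some plant against a benchmark of bounded path-length (Theorem 3).

The main difficulty lies in the lower bound. A cost with two minima is not enough, because a learner that varies its gain may outperform every fixed gain. We build a plant that approximates any smooth one-dimensional cost, and on which such variation provably does not help.

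## 2 Related Literature

**I) Structured Linear Quadratic Control:** Without constraints, the cost is gradient dominated (Fazel et al., 2018). Under sparsity constraints, even the stabilizing set can have exponentially many components (Feng and Lavaei, 2019). The Riemannian metric and the stability certificate used here are due to Talebi and Mesbahi (2023). Time-varying structured gains can achieve more than constant ones (Anderson and Moore, 1981). We exclude this in our example by a dissipation inequality, in the way that steady-state operation is shown to be optimal in economic model predictive control (Angeli et al., 2012).

**II) Online Optimization:** For memoryless nonconvex losses, Lesage-Landry et al. (2020) proved a path-length bound for online Newton steps. Their condition permits drift at most $\mu_g/(6L_H)$ in our notation. Ding et al. (2019) study the tracking of local minima, and Hallak (2026) studies stationarity-based regret. Patel (2026) finds a different threshold, on the movement budget of the learner. The number $2\mu_g/L_H$ is classical as the uniqueness radius of a nondegenerate zero (Wang, 2000). Our contribution is that it separates two regret regimes in a control problem.

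We borrow several standard devices:

- multiple gradient steps per round (Zhang et al., 2017);
- the dynamic regret bound for gradient descent (Zinkevich, 2003);
- low-switching sampling of experts (Geulen et al., 2010);
- the adversary for deterministic binary prediction (Cover, 1965);
- block lower bounds (Zhang et al., 2018).

**III) Online Control:** Cohen et al. (2018) introduced sequential strong stability, which leads to the first term of (1). Dwell times are a classical alternative (Morse, 1996), and Chekan and Langbort (2024) use the timing of updates for this purpose in adaptive LQR. Without structural constraints, Baby and Wang (2022) obtain optimal dynamic regret against disturbance-action policies, and Zhang et al. (2021) quantify the benefit of predictions. Xu (2026) gives $\sqrt T$ lower bounds against two fixed gains using random linear costs. Our lower bounds must use positive-definite quadratic costs and a benchmark that locally minimizes every one of them.

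## 3 Problem Formulation

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $\mathbb L(F,Z)$ | Solution of $X=FXF^\top+Z$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Spectral and Frobenius norms |
| $\underline\lambda,\ \overline\lambda$ | Smallest and largest eigenvalue |
| $\mathcal B(K,r)$ | Closed Riemannian ball of radius $r$ |
| $(s)_+$ | $\max\{s,0\}$ |

### 3.2 Linearly Constrained Online LQG Control

The known plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
where the $w_t$ are independent $\mathcal N(0,W)$ and $W\succeq\sigma^2I$. Round $t$ costs $x_t^\top Q_tx_t+u_t^\top R_tu_t$, where $Q_t,R_t\succ0$ have trace at most $C$.

Gains are restricted to an affine subspace $\mathcal K$. This covers both the matrix equations in the formulation of Chang and Shahrampour and the entrywise sparsity in their experiments. Our lower bounds use the latter. Let $\tilde{\mathcal S}$ be the set of $K\in\mathcal K$ for which $A+BK$ is Schur stable. On this set define
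$$X_K=\mathbb L(A+BK,W),\qquad h_t(K)=\operatorname{Tr}\big((Q_t+K^\top R_tK)X_K\big).$$

**Algorithms:** An algorithm applies $u_t=K_tx_t$ with $K_t\in\tilde{\mathcal S}$. The gain is a function of $K_1^*$, the costs of earlier rounds, and possibly a private random seed. An algorithm *with preview* $H\ge0$ may also use the costs of rounds $t,\dots,t+H$. The horizon and all bounds are known.

As in ONM, the gain does not depend on the states. Otherwise it could transmit the very coordinates that a sparsity pattern is meant to hide.

**Regret:** Costs and benchmark are fixed before play. The regret is the expected total cost of the algorithm over $T$ rounds minus that of the policy $u_t=K_t^*x_t$.

### 3.3 Riemannian Geometry and ONM

We equip $\tilde{\mathcal S}$ with the metric $g_K(U,V)=\operatorname{Tr}(UX_KV^\top)$. Distances, geodesics, gradients and Hessians are intrinsic to $\tilde{\mathcal S}$.

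ONM computes the Riemannian Newton direction $G_t$ of $h_t$ at $K_t$ and sets $K_{t+1}=K_t+\eta_tG_t$, where
$$
\eta_t=\min\left\{1,\ \frac{\underline\lambda(\mathcal Q_{K_t})}{2\,\overline\lambda\big(\mathbb L((A+BK_t)^\top,\mathcal Q_{K_t})\big)\|BG_t\|}\right\}. \tag{2}
$$
The second entry is the stability certificate, and the user chooses $\mathcal Q_K\succ0$.

## 4 Algorithm: Lazy Online Gradient on Manifold

The algorithm keeps an internal iterate $Z_t$ that follows the benchmark in every round. It copies this iterate to the plant only once per *epoch* of $\tau$ rounds.

> **Algorithm 1**
>
> **Require:** step-size $\eta$, number of inner steps $n_0$, epoch length $\tau$, drift bound $\epsilon$.
>
> **Initialize:** $Z_1$ with $\operatorname{dist}(Z_1,K_1^*)\le\epsilon$.
>
> **For** $t=1,\dots,T$:
> 1. If $\tau$ divides $t-1$, set $K_t=Z_t$. Otherwise set $K_t=K_{t-1}$.
> 2. Apply $u_t=K_tx_t$ and receive $(Q_t,R_t)$.
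> 3. Obtain $Z_{t+1}$ from $Z_t$ by $n_0$ updates $Z\leftarrow Z-\eta\operatorname{grad}h_t(Z)$.

The gradient is parallel to $\mathcal K$, so the constraint is preserved. The parameters $\eta,n_0,\tau$ will not depend on $T$ or on the path-length.

## 5 Theoretical Results

Fix $0<\mu_g<L_g$, $L_H>0$, and radii $0\le r\le\bar r$ with $\bar r>0$. The following are the assumptions of Chang and Shahrampour, with the sizes of the neighborhoods made explicit. We measure $L_H$ along geodesics, whereas their appendix uses line segments.

**Assumption 1.** For all $t$, $\operatorname{grad}h_t(K_t^*)=0$, and the eigenvalues of $\operatorname{Hess}h_t$ lie in $[\mu_g,L_g]$ on $\mathcal B(K_t^*,r)$.

**Assumption 2.** For all $t$, $|(h_t\circ\xi)'''|\le L_H$ along every unit-speed geodesic $\xi$ in $\mathcal B(K_t^*,\bar r)$.

**Assumption 3.** For all $t$, $\mathcal B(K_t^*,\bar r)$ is contained in
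$$\mathcal D=\{K\in\tilde{\mathcal S}:\operatorname{Tr}(X_K+KX_KK^\top)\le\nu\}.$$

An *$(\epsilon,P)$-instance* is a sequence $(Q_t,R_t,K_t^*)_{t\le T}$ that satisfies these assumptions and
$$\max_t\operatorname{dist}(K_t^*,K_{t+1}^*)\le\epsilon,\qquad \sum_t\operatorname{dist}(K_t^*,K_{t+1}^*)\le P.$$
The threshold is
$$
\boxed{\ \epsilon_*=\min\left\{\bar r,\ \ r+\frac{\mu_g}{L_H}+\sqrt{\frac{\mu_g^2}{L_H^2}+\frac{2r\mu_g}{L_H}}\right\}.\ } \tag{3}
$$
The second entry is the unique positive solution of $L_H(\epsilon-r)_+^2=2\mu_g\epsilon$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the plant and the fixed parameters, including $\epsilon$ and $H$. They do not depend on $T$, $P$ or the instance.

**Theorem 1.** *Fix any plant, affine constraint, and bounds $C,\nu$.*

*(a) If $0<\epsilon<\epsilon_*$, then Algorithm 1 with suitable $\eta,n_0,\tau$ has regret $O(1+P)$ on every $(\epsilon,P)$-instance.*

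*(b) For every $\epsilon>0$ and $P\le\epsilon T$, a randomized algorithm that knows $P$ has regret $O(\sqrt{T(1+P)})$ on every $(\epsilon,P)$-instance.*

**Theorem 2.** *Let $\epsilon>\epsilon_*$ and let $H\ge0$ be an integer. There are a single-input plant with nilpotent $A$, a sparsity pattern with one free entry, and bounds $C,\nu$ such that the following hold for all sufficiently large $T$.*

*(a) Every deterministic algorithm with preview $H$ has regret $\Omega(T)$ on some $(\epsilon,\epsilon)$-instance whose benchmark moves once.*

*(b) For $\epsilon\le P\le\epsilon T$, every randomized algorithm with preview $H$ has regret $\Omega(\sqrt{TP})$ on some $(\epsilon,P)$-instance.*

*In these instances $R_t$ is constant and $Q_t$ takes at most three values.*

Thus $\epsilon_*$ is the supremum of the drift bounds under which regret $O(1+P)$ is achievable for all plants, constraints and bounds $C,\nu$. Neither randomization nor a fixed preview changes it. ONM does not attain it.

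**Theorem 3.** *For every $\epsilon>0$ there are a plant and a sparsity pattern of the same kind, and bounds $C,\nu$, with the following property. For all sufficiently large $T$, ONM started at $K_1^*$ has regret $\Omega(T)$ on an $(\epsilon,4\epsilon_*)$-instance. This holds for every choice of $\mathcal Q$, and for any choice of direction at a singular Hessian.*

When $\epsilon<\epsilon_*$, Algorithm 1 has bounded regret on these same instances. Theorem 3 is consistent with (1), whose constants depend on the plant.

**Remark 1.** The analysis of ONM uses the Hessian bounds on a ball whose radius is the minimum in (1). Since $\epsilon_*\ge r$, Theorem 1(a) covers the drift range of that analysis. Moreover, (1) never exceeds $\mu_g^3/(4L_HL_g^2)$. If $\bar r\ge2\mu_g/L_H$, then $\epsilon_*$ is at least $8(L_g/\mu_g)^2$ times this quantity.

## 6 The Hard Plant

The state is $(y,y',y'',z^0,\dots,z^N)$ with $N\ge3$. The dynamics are
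$$
\begin{aligned}
y_{t+1}&=bu_t+\omega_t, & y'_{t+1}&=y_t+\ast, & y''_{t+1}&=y'_t+\ast,\\
z^0_{t+1}&=\omega_t+\ast, & z^j_{t+1}&=z^{j-1}_t+\ast & &(1\le j\le N).
\end{aligned}\tag{4}
$$
Here $b>0$, and $\omega_t$ and all occurrences of $\ast$ are independent standard Gaussians. Hence $W\succeq I/3$.

The controller may read only $y$. Writing $u_t=(k_t/b)y_t$ gives $y_{t+1}=k_ty_t+\omega_t$. The set $\tilde{\mathcal S}$ is the interval $|k|<1$, with metric $dk^2/(b^2(1-k^2))$ and arclength
$$s=\arcsin(k)/b.$$
Assumptions 1 and 2 are therefore conditions on ordinary derivatives in $s$.

Fix a deterministic gain sequence and put $v_t=\mathbb Ey_t^2$, so that $v_{t+1}=k_t^2v_t+1$. For $t\ge2$ define
$$\rho_t=\frac{v_t}{v_{t+1}},\qquad D_t=v_{t+1}(k_{t+1}-\rho_tk_t)^2+(\rho_t-1-\log\rho_t)\ge0.$$
Since $y_{t+2}-y_t=\omega_{t+1}+k_{t+1}\omega_t+(k_tk_{t+1}-1)y_t$, completing the square in $k_{t+1}$ gives
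$$
\begin{aligned}
\mathbb E(y_{t+2}-y_t)^2&=1+k_{t+1}^2+(1-k_tk_{t+1})^2v_t\\
&=1+\rho_t+v_{t+1}(k_{t+1}-\rho_tk_t)^2\\
&=2+D_t+\log\rho_t .
\end{aligned}\tag{5}
$$

This identity drives the construction. In steady state its value is $2$ for every gain. Along a varying sequence the logarithms telescope, and $D_t$ charges for each change of gain. A large multiple of this cost therefore penalizes variation while leaving all derivatives of $h_t$ unchanged.

The $z$ coordinates supply the shape of $h_t$. For $t\ge N+2$, the variable $z_t^j$ equals $\omega_{t-1-j}$ plus independent noise, so
$$\mathbb E[y_tz_t^j]=k_{t-1}k_{t-2}\cdots k_{t-j}. \tag{6}$$
In steady state these are the monomials $k^j$.

## 7 Conclusion

We found the exact worst-case drift threshold for path-length regret against local minimizers, for algorithms whose gains do not depend on the states. It is determined by the local Hessian bounds, while ONM needs an additional plant-dependent restriction. We have not treated the boundary case $\epsilon=\epsilon_*$. The dimension of our plant and the bounds $C,\nu$ depend on $\epsilon$, and the threshold for a prescribed dimension remains open.

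# Appendix

Appendix A collects the constants, Appendix B proves the theorems, and Appendix C contains the lemmas.

## A Constant Terms

1. **Compactness.** The set $\mathcal D$ is bounded because $X_K\succeq\sigma^2I$. It is closed because any limit of pairs $(K,X_K)$ solves a Lyapunov equation with $W\succ0$, which forces stability. On a compact neighborhood of $\mathcal D$ in $\tilde{\mathcal S}$, the maps $X_K$, $h_t$ and $\operatorname{grad}h_t$ have bounded derivatives, uniformly in the costs. They are therefore uniformly Lipschitz on $\mathcal D$ in Frobenius norm. Also $\sigma\|K-K'\|_F\le\operatorname{dist}(K,K')$, and $0\le h_t\le C\nu$ on $\mathcal D$.

2. **Epoch length.** Put $\gamma=\sigma^2/\nu$ and choose $\tau$ with $(1-\gamma)^\tau\le\gamma/2$. There is $\Lambda$ such that, for $K,K'\in\mathcal D$,
$$\gamma X_K\preceq W\preceq X_{K'},\qquad \pm(X_K-X_{K'})\preceq\Lambda\|K-K'\|_F\,X_{K'}.$$

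3. **Lower-bound parameters.** Given $d>\epsilon_*$, set
$$b=\frac{\pi}{6(d+\bar r)},\qquad a=\sin(bd),\qquad\lambda=\frac1{1-a^2}.$$
The gains $k=\pm a$ have arclength $s=\pm d$. The *window* $|s|\le d+\bar r$ is the interval $|k|\le1/2$. For $\beta>0$ define
$$\Gamma(k)=\frac{4\beta\lambda^2(k^2-a^2)^2}{1-k^2},\qquad\psi(k)=3a^2k-k^3.$$
Both functions have zero derivative at $\pm a$.

4. **Order of choices.** Lemma 6 provides $\beta$, $\delta_0$ and finitely many polynomials. We then take $N\ge3$ at least as large as their degrees. Lemma 7 provides the costs and a constant $h_0$, and Lemma 8 provides $\delta$ and $\Delta$. Finally, we take $C$ to bound the traces of these finitely many costs, and $\nu$ so large that $\mathcal D$ contains the window.

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

**Part (a).** Apply Lemma 5 with $\epsilon'=(\epsilon+\epsilon_*)/2$, and choose $n_0$ with $\theta^{n_0}\le1-\epsilon/\epsilon'$. Put $e_t=\operatorname{dist}(Z_t,K_t^*)$. If $e_t\le\epsilon'$, then
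$$e_{t+1}\le\theta^{n_0}e_t+\operatorname{dist}(K_t^*,K_{t+1}^*)\le\epsilon'.$$
By induction this holds for all $t$, so $Z_t\in\mathcal D$. Summing gives $\sum_te_t\le(\epsilon+P)/(1-\theta^{n_0})$.

We have $\operatorname{dist}(Z_t,Z_{t+1})\le2e_t$, and $K_t$ is an iterate less than $\tau$ rounds old. Hence
$$\sum_t\operatorname{dist}(K_t,K_{t+1})\le2\sum_te_t,\qquad\sum_t\operatorname{dist}(K_t,K_t^*)\le(1+2\tau)\sum_te_t.$$
Apply Lemma 4(b) to the algorithm and Lemma 4(a) to the benchmark. The regret is at most
$$\sum_t[h_t(K_t)-h_t(K_t^*)]+O(1+P),$$
which is $O(1+P)$ because the $h_t$ are uniformly Lipschitz.

**Part (b).** Take a finite $\epsilon_*/4$-net $\{Y_i\}\subset\mathcal D$. For a given cost, at most one point of $\mathcal B(Y_i,\epsilon_*/2)$ satisfies Assumptions 1–3. Indeed, by Lemma 5 the gradient iteration from $Y_i$ converges to any such point.

In an epoch starting at round $t'>1$, expert $i$ proposes this point for $h_{t'-1}$. If there is none, or if $t'=1$, it proposes $Y_i$. Its loss has two parts:

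- the sum of the $h_t$ at its proposal over the epoch;
- $C_0$ times the Frobenius distance from its previous proposal, with $C_0$ from Lemma 4.

These losses are uniformly bounded.

Run projected gradient descent on the simplex of experts with step-size $\eta'=\sqrt{(1+P)/T}$. For bounded linear losses over at most $T$ steps, its regret against any expert sequence with $S$ changes is $O((1+S)/\eta'+\eta'T)$ (Zinkevich, 2003, Theorem 2).

Follow an expert drawn from the current distribution, coupling consecutive draws maximally. Each epoch then has switching probability $O(\eta')$. By Lemma 4(b), the expected control cost is at most the expected loss of the followed experts plus $O(1+\eta'T)$.

For comparison, keep an index $i$ as long as $\operatorname{dist}(Y_i,K^*_{t'-1})\le\epsilon_*/2$. When this fails, choose a new index within distance $\epsilon_*/4$. This sequence changes $O(1+P)$ times and proposes $K^*_{t'-1}$ in every epoch after the first. Its loss is thus at most $\sum_th_t(K_t^*)+O(1+P)$. Lemma 4(a) now bounds the regret by
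$$O\big((1+P)/\eta'+\eta'T+1+P\big)=O\big(\sqrt{T(1+P)}\big).\qquad\blacksquare$$

### B.2 Proof of Theorem 2

Take $d=\epsilon$, and apply Lemma 6 with the single point $s_1=0$. Lemmas 7 and 8 give three costs:

- a *reset cost* $c_{p_1}$, for which $k=0$ satisfies Assumptions 1–3;
- costs $c_+$ and $c_-$, for each of which both $k=a$ and $k=-a$ satisfy Assumptions 1–3.

The gains $\pm a$ are at distance $\epsilon$ from $0$.

Our benchmarks have $|k_t|\le1/2$. Hence $v_t\le4/3$, and their state covariances are bounded. While the gain is constant, the covariance converges geometrically. Therefore holding $k=\pm a$ on an interval $I$ with costs $c_{\chi_t}$, where $\chi_t\in\{-1,1\}$, has total cost
$$\sum_{t\in I}(h_0\pm\Delta\chi_t)+O(1). \tag{7}$$

Given the costs and the seed, the learner's gains are deterministic, so Lemma 8 applies to them. The sign $\hat\chi_t=\operatorname{sgn}k_{t-H-1}$ in that lemma depends only on the seed and on the costs before round $t$.

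**Part (a).** Use the reset cost in round 1, with $K_1^*=0$. For $t\ge2$, recursively choose the cost $c_{\chi_t}$ with $\chi_t=\hat\chi_t$. The algorithm is deterministic, so this sequence can be fixed before play. By Lemma 8 the learner pays at least $(h_0+\Delta)T-O(1)$.

In round 2 the benchmark moves to the gain $\pm a$ for which $\pm\sum_t\chi_t\le0$, and it stays there. By (7) it pays at most $h_0T+O(1)$. The regret is at least $\Delta T-O(1)$.

**Part (b).** Divide the horizon into $m$ blocks, each of length at least $\lfloor T/m\rfloor$. The first round of each block has the reset cost and benchmark $0$. Its remaining $\ell$ rounds have costs $c_{\chi_t}$ with independent uniform signs. On these rounds the benchmark holds the gain $\pm a$ that minimizes the sum in (7). The drift is at most $\epsilon$, and the path-length is $(2m-1)\epsilon$.

Since $\mathbb E[\chi_t\hat\chi_t]=0$ and costs are nonnegative, the learner pays at least $h_0\ell-O(1)$ on the block in expectation. By (7) and Khintchine's inequality, the benchmark pays at most $h_0\ell-\Delta\sqrt{\ell/3}+O(1)$ in expectation. So there is a constant $\ell_0\ge2$ such that each block of length $\ell+1\ge\ell_0$ contributes expected regret at least $\frac\Delta2\sqrt{\ell+1}$.

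For $T\ge\ell_0$, choose
$$m=\min\{\lfloor(P/\epsilon+1)/2\rfloor,\ \lfloor T/\ell_0\rfloor\}.$$
The path-length is at most $P$. Since $\epsilon\le P\le\epsilon T$, we have $m=\Omega(P)$. The expected regret is $\Omega(\sqrt{mT})=\Omega(\sqrt{TP})$, and some fixed sign sequence attains at least this value. $\blacksquare$

### B.3 Proof of Theorem 3

Take $d=2\epsilon_*$, $H=0$ and $m=\lceil2d/\epsilon\rceil+1$. Apply Lemma 6 with equally spaced points $s_1=d,\dots,s_m=-d$. In round $i\le m$, use the cost $c_{p_i}$ and the benchmark $s_i$. Afterwards, use $c_+$ and the benchmark $k=-a$. This is an $(\epsilon,4\epsilon_*)$-instance.

The steady-state cost of $c_+$ is $h=h_0+p+\Gamma+\delta\psi$. In the coordinate $k$, its Riemannian Newton direction is
$$-\frac{h'(k)}{h''(k)-\frac{k}{1-k^2}h'(k)}=-(k-a)\big(1+O(|k-a|)\big)\quad\text{near }k=a.$$
This estimate is uniform in $\delta\le\delta_0$ and does not involve $N$. Hence there is $\kappa\in(0,a)$, independent of $N$ and $\delta$, such that Newton steps with $\eta_t\in[0,1]$ never leave $[a-\kappa,a+\kappa]$.

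Let $F=A+BK$, and let $e$ be the coordinate vector of $z^0$. Then $\|F^je\|=1$ for $0\le j\le N$, so
$$e^\top\mathbb L(F^\top,\mathcal Q_K)e\ge(N+1)\underline\lambda(\mathcal Q_K).$$
Rule (2) therefore gives
$$|k_{t+1}-k_t|=\eta_t\|BG_t\|\le\frac1{2N+2}.$$

Choose $N$ so large that $m/(2N+2)\le\kappa$. Starting from $k_1=a$, ONM stays in $[a-\kappa,a+\kappa]$ during its first $m$ updates, and hence forever. Thus $\hat\chi_t=1$ for all $t$. By Lemma 8, ONM pays at least $(h_0+\Delta)T-O(1)$. By (7), the benchmark pays $(h_0-\Delta)T+O(1)$. $\blacksquare$

## C Supplementary Lemmas

**Lemma 4.** *There is a constant $C_0$ with the following property. Let $K_1,\dots,K_T\in\mathcal D$ have expected total cost $J$, and put $V=\sum_t\|K_{t+1}-K_t\|_F$.*

*(a) In all cases, $J\ge\sum_th_t(K_t)-C_0(1+V)$.*

*(b) If the gains are constant on epochs, then $J\le\sum_th_t(K_t)+C_0V$.*

*Proof.* Write $\Sigma_t=\mathbb Ex_tx_t^\top$, $F_t=A+BK_t$ and $d_t=\|K_{t+1}-K_t\|_F$. Let $\zeta_t^-$ and $\zeta_t^+$ be the least nonnegative numbers with
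$$(1-\zeta_t^-)X_{K_t}\preceq\Sigma_t\preceq(1+\zeta_t^+)X_{K_t}.$$
Then $\zeta_t^-\le1$ and $\zeta_1^+=0$. We have
$$\Sigma_{t+1}-X_{K_t}=F_t(\Sigma_t-X_{K_t})F_t^\top,\qquad F_tX_{K_t}F_t^\top\preceq(1-\gamma)X_{K_t}.$$
Hence
$$\big(1-(1-\gamma)\zeta_t^-\big)X_{K_t}\preceq\Sigma_{t+1}\preceq\big(1+(1-\gamma)\zeta_t^+\big)X_{K_t}.$$
Comparing $X_{K_t}$ with $X_{K_{t+1}}$ gives
$$\zeta_{t+1}^-\le(1-\gamma)\zeta_t^-+\Lambda d_t,\qquad\zeta_{t+1}^+\le(1-\gamma)\zeta_t^++(1+\zeta_t^+)\Lambda d_t.$$
The first inequality yields $\sum_t\zeta_t^-\le(1+\Lambda V)/\gamma$. This proves (a), since $0\le h_t\le C\nu$.

For (b), suppose $\zeta^+\le2/\gamma$ at the start of an epoch with gain $K$. It does not increase within the epoch. After $\tau$ steps, $\Sigma\preceq2X_K\preceq(2/\gamma)X_{K'}$ for the next gain $K'$. By induction $\zeta_t^+\le2/\gamma$ for all $t$. The second inequality then yields $\sum_t\zeta_t^+\le(1+2/\gamma)\Lambda V/\gamma$. $\blacksquare$

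**Lemma 5.** *For $0<\epsilon'<\epsilon_*$ there are $\eta>0$ and $\theta\in(0,1)$ with the following property. If $(h,K^*)$ satisfies Assumptions 1–3 and $\operatorname{dist}(K,K^*)\le\epsilon'$, then $K^+=K-\eta\operatorname{grad}h(K)$ lies in $\tilde{\mathcal S}$, and*
$$\operatorname{dist}(K^+,K^*)\le\theta\operatorname{dist}(K,K^*).$$

*Proof.* Put $l=\operatorname{dist}(K,K^*)$. The ball $\mathcal B(K^*,\bar r)$ is compact, so a minimizing geodesic joins $K^*$ to $K$. Let $\phi(s)$ be the value of $h$ along it at arclength $s$. Then $\phi'(0)=0$ and $\phi''(s)\ge\mu_g-L_H(s-r)_+$. Since $(l-r)_+^2/l$ is nondecreasing in $l$,
$$\phi'(l)\ge\mu_gl-\tfrac12L_H(l-r)_+^2\ge\mu'l,\qquad\mu':=\mu_g-\frac{L_H(\epsilon'-r)_+^2}{2\epsilon'}.$$
By (3), $\mu'>0$.

Parametrize the geodesic as $\xi:[0,1]\to\tilde{\mathcal S}$, and put $G=\operatorname{grad}h(K)$. Both $\|\dot\xi\|_F$ and $\|G\|_F$ are $O(l)$. The curve $\xi_\eta(s)=\xi(s)-\eta sG$ joins $K^*$ to $K^+$. For $\eta$ below a uniform constant, it stays in the compact neighborhood of Appendix A.

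Consider its energy $E(\eta)=\int_0^1g(\dot\xi_\eta,\dot\xi_\eta)\,ds$. We have $E(0)=l^2$, and the first variation formula gives
$$E'(0)=-2g_K(G,\dot\xi(1))=-2l\phi'(l)\le-2\mu'l^2.$$
Every term of $E''$ contains at least two factors from $\dot\xi$ and $G$, so $|E''|=O(l^2)$ uniformly. For a small fixed $\eta$ it follows that
$$\operatorname{dist}(K^+,K^*)^2\le E(\eta)\le(1-\mu'\eta)l^2.\qquad\blacksquare$$

The remaining lemmas concern the plant (4). Call a function *strict at $s_0$* if its derivatives with respect to $s$ satisfy the following conditions:

- the first vanishes at $s_0$;
- the second lies in $(\mu_g,L_g)$ for $|s-s_0|\le r$;
- the third has modulus less than $L_H$ for $|s-s_0|\le\bar r$.

This implies Assumptions 1 and 2. For $|s_0|\le d$, the last two conditions persist under small $C^3$ perturbations on the window.

**Lemma 6.** *Let $d>\epsilon_*$ and $s_1,\dots,s_m\in[-d,d]$. There are polynomials $p,p_1,\dots,p_m$ in $k$ and positive constants $\beta,\delta_0,\mu_0$ such that:*

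1. *$p(\pm a)=0$, and $p(k)\ge\mu_0(|k|-a)^2$ on $[-1,1]$;*
2. *$p+\Gamma+\delta\psi$ is strict at both $d$ and $-d$ whenever $|\delta|\le\delta_0$;*
3. *$p_i+\Gamma$ is strict at $s_i$ for each $i$.*

*Proof.* We first find $\mu\in(\mu_g,L_g)$ and a smooth even function $\varphi\ge0$, nonincreasing on $[0,\infty)$ and supported in $|s|<d-r$, such that
$$\int_0^\infty\varphi=\mu d,\qquad|\varphi'(s)|<L_H\ \text{ for }|s-d|\le\bar r.$$

If $d>\bar r$, any suitably normalized bump of this shape supported in $|s|<d-\bar r$ will do. Otherwise (3) gives $d>r$ and $L_H(d-r)^2>2\mu_gd$. We can then choose $\mu\in(\mu_g,L_g)$, $L<L_H$ and $\varrho<d-r$ with $L\varrho^2=2\mu d$. Let $\varphi$ be the convolution of the tent $L(\varrho-|s|)_+$ with a narrow, even, unimodal mollifier.

Let $f$ be the even function with $f''=\mu-\varphi$ and $f(d)=0$. Then $f'(0)=f'(d)=0$, and $f$ is strict at $\pm d$. Its derivative is convex on $[0,\infty)$, and $f''(d)>0$. Hence $f>0$ except at $\pm d$.

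View $f$ as a function of $k$ on the window. Extend it to a smooth even function on $[-1,1]$ that is positive outside the window. Approximate this extension in $C^3[-1,1]$ by an even polynomial. Subtract a combination of $1$ and $k^2$ so that the value and derivative vanish at $a$. The correction tends to zero with the approximation error.

For a sufficiently good approximation, the resulting $p$ is strict at $\pm d$. It satisfies item 1 near $\pm a$ by positivity of the second derivative, and elsewhere by uniform closeness. Since $\Gamma'(\pm a)=\psi'(\pm a)=0$, item 2 holds for small $\beta$ and $\delta_0$.

For item 3, approximate $\mu(s-s_i)^2/2-\Gamma$ in $C^3$ on the window by a polynomial in $k$. Then add a small multiple of $k$ to make $s_i$ a critical point of $p_i+\Gamma$. $\blacksquare$

**Lemma 7.** *Fix $\beta>0$ and a finite family of polynomials of degree at most $N$. There are constants $h_0,C_1$ and, for each $q$ in the family, a cost $c_q=x^\top Q_qx+\beta b^2u^2$ with $Q_q\succ0$, such that:*

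*(a) its steady-state cost is $h_0+q(k)+\Gamma(k)$;*

*(b) for every deterministic gain sequence in $(-1,1)$ and every interval $I$ of rounds,*
$$\sum_{t\in I}\mathbb Ec_q(x_t,u_t)\ \ge\ \sum_{t\in I}[h_0+q(k_t)]+\sum_{t,t+1\in I}(k_{t+1}-k_t)^2-C_1.$$

*Proof.* Put $\Theta(k)=2\lambda-\lambda^2(1-k^2)$, so that
$$\Gamma(k)=4\beta\left(\frac1{1-k^2}-\Theta(k)\right).$$
Write $q-4\beta\Theta=\sum_{j=0}^N\alpha_jk^j$, and define
$$c_q=M(y-y'')^2+\beta(y^2+y'^2+y''^2+b^2u^2)+\sum_{j=0}^N\big(\alpha_j\,yz^j+M(z^j)^2\big).$$
This form is positive definite once $M>\sum_j\alpha_j^2/(4\beta)$. We use one $M$ for the whole family, and set $h_0=4M+2\beta+M\sum_{j=0}^N(j+2)$.

For $t\ge N+2$, equations (4)–(6) give
$$
\begin{aligned}
\mathbb Ec_q(x_t,u_t)-h_0={}&M(D_{t-2}+\log\rho_{t-2})+\beta(v_{t-2}+v_{t-1}+v_t+v_{t+1})\\
&+\sum_{j=0}^N\alpha_jk_{t-1}\cdots k_{t-j}.
\end{aligned}\tag{8}
$$
With a constant gain, $v_t\to1/(1-k^2)$, $\rho_t\to1$ and $D_t\to0$. This proves (a).

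For (b), we need two pointwise inequalities for $t\ge2$. The first is
$$(k_{t+1}-k_t)^2\le16D_t. \tag{9}$$
If $\rho_t>2$, it holds because $D_t\ge1-\log2>1/4$. If $\rho_t\le2$, it follows from $v_{t+1}\ge1$ and
$$(k_{t+1}-k_t)^2\le2(k_{t+1}-\rho_tk_t)^2+2(\rho_t-1)^2,\qquad(\rho_t-1)^2\le8(\rho_t-1-\log\rho_t).$$

The second inequality is
$$v_t\ge\Theta(k_t)+\lambda^2\log\rho_t-2\lambda^2D_t. \tag{10}$$
To prove it, use $1/v_t=1/\rho_t-k_t^2$ to obtain
$$v_t\ge2\lambda-\lambda^2/v_t=\Theta(k_t)-\lambda^2(1/\rho_t-1).$$
Next, $\rho_t\ge1/2$ because $v_{t+1}\le v_t+1\le2v_t$. For $\rho\ge1/2$ we have
$$1/\rho-1\le-\log\rho+2(\rho-1-\log\rho).$$
Indeed, the right side minus the left vanishes at $1$ and has derivative $(2\rho-1)(\rho-1)/\rho^2$. This proves (10).

Costs are nonnegative, and each summand on the right of (b) is bounded. After enlarging $C_1$, we may thus assume $I=[t_0,t_1]$ with $t_0\ge N+2$ and $t_1\ge t_0+3$. Put
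$$I'=[t_0+1,t_1-2],\qquad\bar D=\sum_{t\in I'}D_t,\qquad\bar v=v_{t_1-1}.$$
We sum the three terms of (8) over $I$.

**Term I.** The logarithms telescope and $v_{t_0-2}\ge1$. The sum is at least $M\bar D-M\log\bar v$.

**Term II.** Each $v_t$ with $t\in I'$ occurs four times, and $\bar v$ also occurs. By (10), the sum is at least
$$4\beta\sum_{t\in I'}\Theta(k_t)-8\beta\lambda^2\bar D-4\beta\lambda^2\log\bar v+\beta\bar v.$$

**Term III.** For $j\ge1$, the polynomial
$$k_{t-1}\cdots k_{t-j}-\frac1j\sum_{i=1}^jk_{t-i}^j$$
and its gradient vanish when all arguments are equal. By Taylor's theorem on $[-1,1]^j$, its modulus is at most a constant times $\sum_{i=2}^j(k_{t-i+1}-k_{t-i})^2$. Summing over $I$ leaves boundedly many bounded end terms. By (9), Term III is at least
$$\sum_{t\in I}(q-4\beta\Theta)(k_t)-C_2(1+\bar D),$$
where $C_2$ does not depend on $M$.

Now also require $M\ge8\beta\lambda^2+C_2+16$, and add the three bounds. The $\Theta$ terms cancel up to a constant. The expression $\beta\bar v-(M+4\beta\lambda^2)\log\bar v$ is bounded below for $\bar v\ge1$. At least $16\bar D$ remains. By (9), this covers the squared increments in (b), except for two bounded end terms. $\blacksquare$

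**Lemma 8.** *Fix $H\ge0$, let $p$ be as in Lemma 6, and let $c_p$ be its cost from Lemma 7. There are $\delta\in(0,\delta_0]$ and $C_3$ such that the costs*
$$c_\pm=c_p\pm\delta\big[a^2(yz^1+y'z^2+y''z^3)-yz^3\big]$$
*are positive definite and have steady-state costs $h_0+p+\Gamma\pm\delta\psi$.*

*Moreover, put $\Delta=2\delta a^3$ and $\hat\chi_t=\operatorname{sgn}k_{t-H-1}$, with $\hat\chi_t=1$ if that gain is zero or its index is below $1$. For all deterministic gains in $(-1,1)$, all signs $\chi_t$ and every interval $I$,*
$$\sum_{t\in I}\mathbb Ec_{\chi_t}(x_t,u_t)\ \ge\ \sum_{t\in I}(h_0+\Delta\chi_t\hat\chi_t)-C_3.$$

*Proof.* Positive definiteness holds for small $\delta$. For $t\ge N+2$, the bracket has expectation
$$\Psi_t=a^2(k_{t-1}+k_{t-2}+k_{t-3})-k_{t-1}k_{t-2}k_{t-3}.$$
This equals $\psi(k)$ for a constant gain. In earlier rounds the expectation is bounded, since $v_t\le t$.

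Define
$$\Xi_t=p(k_t)+\frac1{H+3}\sum_{i=1}^{H+3}(k_{t-i+1}-k_{t-i})^2.$$
By item 1 of Lemma 6, the vector $(k_{t-H-3},\dots,k_t)$ has squared distance $O(\Xi_t)$ from the nearer of the two points $\pm(a,\dots,a)$.

At these two points, $\Psi_t=\pm2a^3$ and all partial derivatives of $\Psi_t$ vanish. Near them, $\hat\chi_t=\pm1$ is constant. Using Taylor's theorem near the two points and boundedness elsewhere, we obtain
$$|\Psi_t-2a^3\hat\chi_t|\le C_4\,\Xi_t,$$
where $C_4$ does not depend on $\delta$.

Take $\delta\le1/C_4$. Then $\delta\chi_t\Psi_t\ge\Delta\chi_t\hat\chi_t-\Xi_t$. Sum this over $I$, omitting its first $N+H+3$ rounds at bounded cost. Since $p\ge0$, the remaining $\Xi_t$ sum to at most
$$\sum_{t\in I}p(k_t)+\sum_{t,t+1\in I}(k_{t+1}-k_t)^2.$$
Adding Lemma 7(b) for $q=p$ completes the proof. $\blacksquare$
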